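# Nonlinear Principal Portfolios for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal portfolio theory shows that the best linear trading position of spectral norm at most one earns the nuclear norm of a prediction matrix. We develop the nonlinear counterpart for standard Gaussian signals, where a position may be any centered nonexpansive map of the signals. Suppose that the expected returns of $N$ assets are polynomials of fixed degree $d$ in the signals. We prove that the best expected return is the sum of the latent nuclear norms of $d$ prediction tensors, up to a factor $C_d\log^{d/2}(eN)$ that does not depend on the number of signals. A semidefinite program of polynomial size therefore approximates an optimization over all nonexpansive maps. For arbitrary square-integrable returns with bounded predictable variance per asset, the same norms decide whether a nonvanishing return per asset can be earned. These results follow from a description, up to the same factor, of the first $d$ Hermite coefficients of nonexpansive maps by the spectral norms of their matricizations.

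## 1 Introduction

Signal-based trading turns current signals $S\in\mathbb R^n$ into a position $w(S)\in\mathbb R^N$ in assets with future returns $R\in\mathbb R^N$. Kelly, Malamud and Pedersen [2023] solve this problem for linear positions $w(S)=LS$ with spectral norm $\|L\|_2\le1$. The solution is a sum of principal portfolios (PPs), and it earns the nuclear norm of the prediction matrix $\mathbb E[RS^\top]$. Lai and Yang [2025] add a nuclear norm penalty to obtain a linear trading position with sparse spectrum (LTPSS). They note the lack of a nonlinear framework and leave nonlinear positions to future work.

The constraint has a natural nonlinear form. The inequality $\|L\|_2\le1$ says that $w$ is **nonexpansive**: $|w(s)-w(s')|\le|s-s'|$, so a trade is never larger than the signal change that causes it. We therefore study
$$
V:=\sup\big\{\mathbb E\langle w(S),R\rangle:\ w\text{ nonexpansive},\ \mathbb Ew(S)=0\big\}.\tag{NTP}
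$$
Throughout, **$S$ is standard Gaussian** and $R$ is square-integrable. Centering removes static holdings, which linear positions do not have either.

**Importance of nonlinearity:** let $\mathbb E[R_i\mid S]=(S_i^2-1)/\sqrt2$. Every linear position earns zero. The feasible position $w_i(s)=|s_i|-\sqrt{2/\pi}$ earns $N/\sqrt\pi$.

A spectral theory of (NTP) faces three **main difficulties. 1.** The constraint is infinite-dimensional. Clipping the singular values of a Jacobian does not enforce it, because the clipped field need not be a Jacobian. **2.** A useful polynomial position has a moderate Jacobian only at typical signals. From degree three on, these signals need not form a convex set, so the Jacobian cannot simply be integrated along segments. **3.** Even at typical signals a few singular values may be large. A dimension-free bound must discard these few directions while keeping the signal.

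Our contributions are as follows.

**1.** We describe the first $d$ Hermite coefficient tensors of nonexpansive maps. Up to a factor $C_d\log^{d/2}(eN)$, they are the tensors all of whose matricizations have bounded spectral norm. At any fixed relative accuracy the factor is dimension-free (Theorem 9).

**2.** We deduce a nonlinear principal portfolio theorem (Theorem 10). Let $\Lambda_d$ be the sum of the latent nuclear norms of the first $d$ prediction tensors. If $\mathbb E[R\mid S]$ has degree at most $d$, then
$$
\frac{\Lambda_d}{C_d\log^{d/2}(eN)}\le V\le C_d\Lambda_d .
$$
Without a degree assumption, but with bounded predictable variance per asset, $V$ is of order $N$ exactly when some fixed $\Lambda_d$ is (Corollary 11).

**3.** We give a convex sparse-spectrum model that extends LTPSS to every degree. An explicit trading rule executes its solution under a pathwise turnover limit, for any serial dependence of the Gaussian signals (Section 4).

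## 2 Preliminaries and Related Works

### 2.1 Linear Positions and Singular Value Clipping

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For a random array, $\|A\|_{L^2}^2:=\mathbb E\|A\|_F^2$. Functions are evaluated at a standard Gaussian vector when no argument is shown. The constant $C$ is absolute, $C_d$ depends only on $d$, and both may change from line to line.

Given an estimate $\hat\Pi$ of $\mathbb E[RS^\top]$, the model of Lai and Yang [2025] is, up to transposition,
$$
\max_{\|L\|_2\le1}\ \langle L,\hat\Pi\rangle-\eta\|L\|_* .\tag{LTPSS}
$$
Let $\operatorname{clip}_\lambda$ replace each singular value $\sigma$ by $\min(\sigma,\lambda)$. This is the Frobenius projection onto the spectral ball of radius $\lambda$. The **spectral excess** of a random matrix is
$$
e_\lambda(A):=\|A-\operatorname{clip}_\lambda A\|_{L^2}.
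$$
It is the $L^2$ distance from $A$ to the random matrices of spectral norm at most $\lambda$. Hence it is nonincreasing in $\lambda$, conditional expectation does not increase it, and
$$
e_{\lambda+\mu}(A+B)\le e_\lambda(A)+e_\mu(B),\qquad e_{|c|\lambda}(cA)=|c|\,e_\lambda(A).\tag{1}
$$

### 2.2 Prediction Tensors

Let $h_k(s):=(k!)^{-1/2}(-1)^ke^{|s|^2/2}\nabla^ke^{-|s|^2/2}$ be the normalized Hermite tensor. A square-integrable map has the expansion
$$
F=\sum_{k\ge0}\hat F_k\cdot h_k,\qquad \hat F_k:=\mathbb E[F(S)\otimes h_k(S)],
$$
where the dot contracts the $k$ signal indices. We use three standard facts.

- $\|F\|_{L^2}^2=\sum_k\|\hat F_k\|_F^2$ and, for Sobolev maps, $\|\nabla F\|_{L^2}^2=\sum_kk\|\hat F_k\|_F^2$.
- For standard Gaussian $W$, the operator $T_\rho F(s):=\mathbb EF(\rho s+\sqrt{1-\rho^2}\,W)$ multiplies the $k$-th term by $\rho^k$.
- If $g_1,\dots,g_r$ are independent standard Gaussian vectors and $S=(g_1+\dots+g_r)/\sqrt r$, then
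$$
h_r(S)=c_r\,\mathbb E[g_1\otimes\dots\otimes g_r\mid S],\qquad c_r:=r^{r/2}/\sqrt{r!}.\tag{2}
$$

Identity (2) follows by testing both sides against $e^{\langle t,S\rangle}$.

The predictable part of returns is $m(S):=\mathbb E[R\mid S]-\mathbb ER$. We call
$$
\Pi_k:=\mathbb E[R\otimes h_k(S)]=\hat m_k,\qquad k\ge1,
$$
the **prediction tensors**. Thus $\Pi_1$ is the prediction matrix. We write $m_{>d}$ for the sum of the terms of $m$ of degree above $d$.

### 2.3 Related Works and Surrogate Models

Work on cross-predictability includes the optimal cleaning of singular values [Benaych-Georges et al., 2023] and Sharpe ratio maximization with cross-asset spillovers [Avramov and He, 2026]. Neither treats (NTP).

Mathematically, $V$ is a vector-valued Kantorovich–Rubinstein norm, whose duality theory is developed by Ciosmak [2021]. Ambrosio, Bruè and Trevisan [2018] approximate Gaussian Sobolev maps by Lipschitz maps with dimension-free constants. For vector-valued maps they measure the Jacobian in the Frobenius norm, which can exceed the spectral norm by a factor $\sqrt N$.

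Noncommutative Khintchine inequalities describe the low-degree coefficients of bounded matrix fields [Lust-Piquard and Pisier, 1991; Haagerup and Pisier, 1993; Haagerup and Musat, 2007]. See Bandeira et al. [2024] for their formulation through matricizations. The fields that these inequalities produce need not be Jacobians. Theorem 9 supplies this missing requirement, at a logarithmic cost.

There are two obvious surrogates for (NTP). One applies linear PPs to polynomial features. The other constrains only the single-index matricizations of the coefficient tensor. **Both can overstate the value by a factor of order $\sqrt N$.** For $S=(x,y,z)\in\mathbb R^{3N}$ and
$$
m(S)=\langle y,z\rangle\,x/\sqrt N,\tag{3}
$$
both report the value $N$, whereas $V\le C\sqrt N$ (Supplementary A.4).

## 3 Methodology

We first find spectral constraints that every nonexpansive position satisfies. We then show that polynomial positions satisfying them have small turnover under every coupling of two signals. Finally, a duality argument converts this turnover bound into a globally Lipschitz position.

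### 3.1 Nonlinear Trading Position with Sparse Spectrum

**Definition 1.** Let $A\in\mathbb R^N\otimes(\mathbb R^n)^{\otimes k}$ and $I\subsetneq\{1,\dots,k\}$. The matricization $A^I$ has rows indexed by the asset index and the signal indices in $I$. Its columns are indexed by the remaining signal indices. Set
$$
\|A\|_\square:=\max_I\|A^I\|_2,\qquad
\|A\|_{\rm lat}:=\min\Big\{\sum_I\|(A_I)^I\|_*:\ \sum_IA_I=A\Big\}.
$$

These norms are dual to each other. The second is the latent nuclear norm of Tomioka and Suzuki [2013], taken here over all matricizations. Symmetrizing the signal indices increases neither norm. Also,
$$
\|A\|_\square\le\|A\|_F\le\|A\|_{\rm lat},\qquad \|A\|_F\le\sqrt N\,\|A\|_\square .\tag{4}
$$

**Proposition 2.** If $w$ is nonexpansive, then $\|\hat w_k\|_\square\le C_k$ for every $k\ge1$.

The proof is in Supplementary A.1.

Call $L=(L_1,\dots,L_d)$ **feasible** if every $L_k$ is symmetric in its signal indices and $\|L_k\|_\square\le1$. It defines a centered polynomial position $P_L:=\sum_{k=1}^dL_k\cdot h_k$, for which
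$$
\mathbb E\langle P_L(S),R\rangle=\sum_k\langle L_k,\Pi_k\rangle,\qquad
\|P_L\|_{L^2}^2=\|L\|_F^2:=\sum_k\|L_k\|_F^2\le dN.
$$
By duality, the largest return of a feasible $L$ is
$$
\Lambda_d:=\sum_{k=1}^d\|\Pi_k\|_{\rm lat}.
$$
Given estimates $\hat\Pi_k$ and penalties $\eta_k\ge0$, we propose
$$
\max_{L\text{ feasible}}\ \sum_{k=1}^d\Big(\langle L_k,\hat\Pi_k\rangle-\eta_k\|L_k\|_{\rm lat}\Big).\tag{NTPSS}
$$
For $d=1$ this is (LTPSS). Spectral and nuclear norms have standard semidefinite representations. Hence, for fixed $d$, both (NTPSS) and the computation of $\Lambda_d$ are semidefinite programs of size polynomial in $N$ and $n$.

### 3.2 Turnover Inequality

We start with two short lemmas. The first says that a small rotation of the signal changes a polynomial matrix by a small amount in spectral norm, apart from a proportionally small excess.

**Lemma 3.** Let $M$ be a matrix-valued polynomial of degree at most $d$. Let $Y,\xi$ be independent standard Gaussian vectors, and put $\tau=e_\lambda(M(Y))$ with $\lambda\ge0$. For $\theta\ge0$,
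$$
e_{d\lambda}\Big(\sum_l\xi_l\,\partial_lM(Y)\Big)\le d\tau,\qquad
e_{d\lambda\theta}\big(M(Y\cos\theta+\xi\sin\theta)-M(Y)\big)\le d\theta\tau .
$$

*Proof.* The function $p(\alpha)=M(Y\cos\alpha+\xi\sin\alpha)$ is a trigonometric polynomial of degree at most $d$. The interpolation formula of M. Riesz [1914] states that
$$
p'(\alpha)=\sum_{l=1}^{2d}a_l\,p(\alpha+\alpha_l),\qquad\sum_l|a_l|=d,
$$
where $a_l,\alpha_l$ depend only on $d$. Each $p(\alpha)$ has the law of $M(Y)$. Split it into its clipped part and the remainder. The triangle inequality, applied to $p'(0)$ and to $\int_0^\theta p'$, gives both claims. ∎

The second lemma is an information bound on selection bias, in the manner of Russo and Zou [2016]. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 4.** Let $X$ be standard Gaussian. Let the matrix $A$ be a function of a random variable $O$, with $\|A\|_2\le b$. Then
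$$
\mathbb E|AX|^2\le2\,\mathbb E\|A\|_F^2+4b^2I(X;O).
$$

*Proof.* For a fixed matrix $A$ with singular values $\sigma_i\le b$,
$$
\log\mathbb Ee^{|AX|^2/(4b^2)}=-\frac12\sum_i\log\Big(1-\frac{\sigma_i^2}{2b^2}\Big)\le\frac{\|A\|_F^2}{2b^2}.
$$
Apply the variational inequality $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^f$, with $\gamma$ the law of $X$ and $\nu$ its law given $O$. Then average over $O$. ∎

The next lemma is the central step. The obstacle is that $M(Y')-M(Y)$ may depend on $X$ in an arbitrary way. We will recover its singular directions of size $\theta$ from observations with noise $\theta$. Such observations reveal information of order $\theta^{-2}$ about $X$, and the two powers of $\theta$ cancel in Lemma 4.

**Lemma 5.** Let $(X,Y)$ and $(X',Y')$ be standard Gaussian vectors in $\mathbb R^{2n}$ with any joint law. Suppose that $\|X-X'\|_{L^2}$ and $\|Y-Y'\|_{L^2}$ are at most $\delta$. Let $M:\mathbb R^n\to\mathbb R^{p\times n}$ be a polynomial of degree at most $d$, with $d\ge1$. For $\lambda>0$ and every integer $J\ge1$,
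$$
\|M(Y')X'-M(Y)X\|_{L^2}\le C_d\Big(\|M(Y')-M(Y)\|_{L^2}+\lambda\sqrt J\,\delta+e_\lambda(M)+2^{-J}\|M\|_{L^2}\Big).
$$

*Proof.* Put $\tau=e_\lambda(M)$, $b=3d\lambda$ and $\theta_j=2^{-j}$.

**Step 1: noisy approximations.** Take standard Gaussian vectors $\xi_j,\xi_j'$ for $0\le j\le J$, independent of each other and of everything else. Define
$$
Y_j=Y\cos\theta_j+\xi_j\sin\theta_j,
$$
$$
G_0=\operatorname{clip}_bM(Y_0),\qquad G_j=G_{j-1}+\operatorname{clip}_{b\theta_j}\big(M(Y_j)-M(Y_{j-1})\big).
$$
Define $Y_j'$ and $G_j'$ from $Y'$ and $\xi'_j$ in the same way. By construction,
$$
\|G_J\|_2\le2b,\qquad\|G_J-G_j\|_2\le b\theta_j .\tag{5}
$$
Lemma 3 and (1) give $e_{b\theta_j}(M(Y_j)-M(Y_{j-1}))\le3d\theta_j\tau$. Sum the clipping errors, and bound $M(Y_J)-M(Y)$ by Lemma 3 with $\lambda=0$. This yields
$$
\|G_J-M(Y)\|_{L^2}\le r:=4d\tau+d2^{-J}\|M\|_{L^2}.
$$
Since $X$ is independent of $(Y,\xi_0,\dots,\xi_J)$, we also have $\|(G_J-M(Y))X\|_{L^2}\le r$. All these bounds hold for the primed variables too.

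Set $\Delta_j=G_j'-G_j$. The identity $G_J'X'-G_JX=G_J'(X'-X)+\Delta_JX$ gives
$$
\|M(Y')X'-M(Y)X\|_{L^2}\le2r+2b\delta+\|\Delta_JX\|_{L^2}.\tag{6}
$$
Moreover,
$$
\|\Delta_J\|_{L^2}\le\|M(Y')-M(Y)\|_{L^2}+2r.\tag{7}
$$

**Step 2: an orthogonal decomposition of the output space.** For $0\le j<J$, let $U_j$ be the span, over all $i\le j$, of the left singular vectors of $\Delta_i$ with singular value above $4b\theta_i$. Put $U_{-1}=\{0\}$ and $U_J=\mathbb R^p$. Let $E_j$ be the orthogonal projection onto $U_j\cap U_{j-1}^\perp$.

By (5), $\|\Delta_J-\Delta_j\|_2\le2b\theta_j$. For $j\ge1$, the definition of $U_{j-1}$ gives $\|E_j\Delta_{j-1}\|_2\le4b\theta_{j-1}$. Therefore
$$
\|E_j\Delta_J\|_2\le12b\theta_j .\tag{8}
$$
This also holds for $j=0$, since $\|\Delta_J\|_2\le4b$.

For $j<J$, Weyl's inequality shows that $\operatorname{rank}E_j$ is at most the number of singular values of $\Delta_J$ above $2b\theta_j$. Summing a geometric series for each singular value gives
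$$
\sum_{j<J}b^2\theta_j^2\operatorname{rank}E_j\le\tfrac13\|\Delta_J\|_F^2 .\tag{9}
$$

Now write $E_j\Delta_J=A_j+A_j'$, where
$$
A_j=E_j(G_j'-G_J),\qquad A_j'=E_j(G_J'-G_j').
$$
By (5) and (8), $\|A_j'\|_2\le b\theta_j$ and $\|A_j\|_2\le13b\theta_j$. Also $A_J'=0$ and $A_J=E_J\Delta_J$. Hence (9) implies
$$
\sum_{j=0}^J\big(\|A_j\|_F^2+\|A_j'\|_F^2\big)\le58\,\|\Delta_J\|_F^2 .\tag{10}
$$

**Step 3: information bounds.** Write $\xi=(\xi_0,\dots,\xi_J)$ and $Y'_{\le j}=(Y'_0,\dots,Y'_j)$. The matrix $A_j$ is a function of $O_j=(Y,\xi,Y'_{\le j})$. Since $X$ is independent of $(Y,\xi)$,
$$
I(X;O_j)=I(X;Y'_{\le j}\mid Y,\xi)\le I\big((X,Y');Y'_{\le j}\mid Y,\xi\big).
$$
Given $(X,Y',Y,\xi)$, the vectors $Y_i'$ are independent with laws $\mathcal N(Y'\cos\theta_i,\sin^2\theta_i\,\mathrm{Id})$. The last mutual information is at most the expected relative entropy of this product law with respect to any reference law determined by $(Y,\xi)$. Choose the same product with $Y$ in place of $Y'$. Then
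$$
I(X;O_j)\le\frac{\delta^2}2\sum_{i\le j}\cot^2\theta_i\le\frac{\delta^2}{\theta_j^2}.\tag{11}
$$
Likewise, $A_j'$ is a function of $O_j'=(Y',\xi',Y_{\le j})$, and $I(X';O_j')\le\delta^2/\theta_j^2$.

**Step 4: summation.** We pair $A_j$ with $X$ and $A_j'$ with $X'$:
$$
E_j\Delta_JX=A_jX+A_j'X'+A_j'(X-X').
$$
Lemma 4 and Step 3 bound the first two terms. The third has $L^2$ norm at most $b\theta_j\delta$. Thus
$$
\mathbb E|E_j\Delta_JX|^2\le C\big(\mathbb E\|A_j\|_F^2+\mathbb E\|A_j'\|_F^2+b^2\delta^2\big).
$$
The projections $E_j$ are mutually orthogonal and sum to the identity. By (10),
$$
\|\Delta_JX\|_{L^2}^2\le C\big(\|\Delta_J\|_{L^2}^2+Jb^2\delta^2\big).
$$
Together with (6) and (7), this proves the lemma. ∎

**Theorem 6 (Turnover inequality).** Let $P:\mathbb R^n\to\mathbb R^p$ be a polynomial of degree at most $d$. Let $Z,Z'$ be standard Gaussian vectors with any joint law. For $\lambda>0$ and every integer $J\ge1$,
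$$
\|P(Z)-P(Z')\|_{L^2}\le C_d\Big(\lambda\sqrt J\,\|Z-Z'\|_{L^2}+e_\lambda(\nabla P)+2^{-J}\|\nabla P\|_{L^2}\Big).
$$

*Proof.* We use induction on $d$, simultaneously for all $p$. The case $d=0$ is trivial. Let $d\ge1$, and put $\delta=\|Z-Z'\|_{L^2}$ and $\tau=e_\lambda(\nabla P)$. With $P_k$ the Hermite term of $P$ of degree $k$, define
$$
Q=\sum_{k=1}^d\frac{2^{k/2}}kP_k,\qquad M=\nabla Q.
$$

**Step 1: the excess of $M$.** Let $\rho_l=l/d$. By Vandermonde invertibility, there are numbers $\beta_l$ with
$$
\sum_{l=1}^d\beta_l\rho_l^{k-1}=2^{k/2}/k\qquad(1\le k\le d).
$$
Since $\nabla P_k$ has Hermite degree $k-1$, we have $M=\sum_l\beta_lT_{\rho_l}\nabla P$. Each $T_\rho$ is a conditional expectation. So, with $a=\sum_l|\beta_l|$,
$$
e_{a\lambda}(M)\le a\tau,\qquad\|M\|_{L^2}\le a\|\nabla P\|_{L^2}.\tag{12}
$$

**Step 2: a bilinear representation.** Let $W$ be standard Gaussian and independent of $(Z,Z')$. Put
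$$
X=\frac{Z-W}{\sqrt2},\quad Y=\frac{Z+W}{\sqrt2},\quad X'=\frac{Z'-W}{\sqrt2},\quad Y'=\frac{Z'+W}{\sqrt2}.
$$
Differentiate the identity
$$
\mathbb EQ(z\cos\alpha+W\sin\alpha)=\sum_{k=1}^d\frac{2^{k/2}}k(\cos\alpha)^kP_k(z)
$$
at $\alpha=\pi/4$. This gives $\mathbb E[M(Y)X\mid Z,Z']=P(Z)-P_0$, and similarly for the primed variables. Jensen's inequality, Lemma 5 and (12) now yield
$$
\|P(Z)-P(Z')\|_{L^2}\le C_d\Big(\|M(Y)-M(Y')\|_{L^2}+\lambda\sqrt J\delta+\tau+2^{-J}\|\nabla P\|_{L^2}\Big).\tag{13}
$$

**Step 3: lowering the degree.** Regard $M$ as a polynomial of degree at most $d-1$ with values in $\mathbb R^{pn}$. Second derivatives of $Q$ commute, so the Jacobian $\mathcal D$ of $M$ is the vertical stack of $\partial_1M,\dots,\partial_nM$.

By Lemma 3 and (12), we can write $\sum_l\xi_l\partial_lM(Y)=A+B$ with $\|A\|_2\le da\lambda$ and $\|B\|_{L^2}\le da\tau$. Then
$$
\partial_lM(Y)=\mathbb E[\xi_lA\mid Y]+\mathbb E[\xi_lB\mid Y].
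$$
Bessel's inequality gives, for every vector $v$,
$$
\sum_l\big|\mathbb E[\xi_lA\mid Y]v\big|^2\le(da\lambda)^2|v|^2,\qquad
\sum_l\big\|\mathbb E[\xi_lB\mid Y]\big\|_{L^2}^2\le(da\tau)^2 .
$$
Hence $e_{da\lambda}(\mathcal D)\le da\tau$. The same argument at level zero gives $\|\mathcal D\|_{L^2}\le da\|\nabla P\|_{L^2}$. Apply the induction hypothesis to $M$ and $(Y,Y')$ at level $da\lambda$, and insert the result into (13). ∎

### 3.3 From Turnover to Nonexpansive Positions

For feasible tensors, the excess term in Theorem 6 is exponentially small.

**Lemma 7.** There is $C_d$ with the following property. For every feasible $L$, every integer $q\ge1$ and $\lambda=C_dq^{(d-1)/2}$,
$$
e_\lambda(\nabla P_L)\le\lambda2^{-q}\|L\|_F .
$$

This is a standard consequence of the noncommutative Khintchine inequality. The proof is in Supplementary A.2.

The next lemma shows that couplings are the only obstruction to Lipschitz approximation. It uses the duality between Lipschitz constraints and reversible Markov chains that underlies the extension theorem of Ball [1992].

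**Lemma 8.** Let $F:\mathbb R^n\to\mathbb R^p$ be square-integrable, and let $K,B>0$. Suppose that
$$
\mathbb E|F(Z)-F(Z')|^2\le K^2\,\mathbb E|Z-Z'|^2+B^2
$$
for every coupling of standard Gaussian vectors $Z,Z'$. Then some $K$-Lipschitz map $w$ satisfies $\|w-F\|_{L^2}\le B$.

The proof is in Supplementary A.3. We can now prove the converse of Proposition 2.

**Theorem 9 (Realization).** Let $L=(L_1,\dots,L_d)$ be feasible.

(a) For every $\varepsilon\in(0,1]$, there is a centered map $w$ with
$$
\operatorname{Lip}(w)\le C_d\log^{d/2}(e/\varepsilon),\qquad\|w-P_L\|_{L^2}\le\varepsilon\|L\|_F .
$$

(b) There is a centered map $w$ with $\operatorname{Lip}(w)\le C_d\log^{d/2}(eN)$ and $\hat w_k=L_k$ for all $1\le k\le d$.

*Proof.* **Part (a):** We may assume $L\ne0$. Apply Lemma 7 with $q=J$, and note that $\|\nabla P_L\|_{L^2}\le\sqrt d\,\|L\|_F$. By Theorem 6, the hypothesis of Lemma 8 holds with
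$$
K=C_dJ^{d/2},\qquad B=C_dJ^{(d-1)/2}2^{-J}\|L\|_F .
$$
Some integer $J\le C_d\log(e/\varepsilon)$ makes $B\le\varepsilon\|L\|_F$, and Lemma 8 provides $w$. Since $P_L$ is centered, subtracting the mean of $w$ does not increase the error.

**Part (b):** We iterate on the residual, as in Haagerup and Musat [2007]. Use (a) with $\varepsilon=1/(2\sqrt{dN})$ to obtain a map $w^{(0)}$. Each residual $L_k-\hat w_k^{(0)}$ has Frobenius norm at most $1/2$. By (4), twice the residual is feasible.

Repeating this step produces centered maps $w^{(j)}$ with a common Lipschitz bound $K\le C_d\log^{d/2}(eN)$. Centering gives $|w^{(j)}(0)|\le K\,\mathbb E|S|$. Hence $\sum_j2^{-j}w^{(j)}$ converges locally uniformly and in $L^2$. The limit is $2K$-Lipschitz and has the required coefficients. ∎

### 3.4 The Value of Nonlinear Trading

**Theorem 10 (Nonlinear principal portfolios).** Let $S$ be standard Gaussian in $\mathbb R^n$, let $R\in\mathbb R^N$ be square-integrable, and let $d\ge1$.

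(a) The value satisfies
$$
V\le C_d\Lambda_d+\sqrt{\frac N{d+1}}\ \|m_{>d}\|_{L^2}.
$$

(b) If $\Lambda_d>0$, then
$$
V\ge\frac{\Lambda_d}{C_d\log^{d/2}\big(e+\sqrt N\,\|m\|_{L^2}/\Lambda_d\big)}.
$$

(c) If $m$ is a polynomial of degree at most $d$, then
$$
\frac{\Lambda_d}{C_d\log^{d/2}(eN)}\le V\le C_d\Lambda_d .
$$

*Proof.* **Part (a):** For a centered nonexpansive map $w$,
$$
\mathbb E\langle w(S),R\rangle=\sum_{k=1}^d\langle\hat w_k,\Pi_k\rangle+\mathbb E\langle w_{>d},m_{>d}\rangle .
$$
Proposition 2 bounds the sum by $C_d\Lambda_d$. For the last term, use Cauchy–Schwarz and
$$
(d+1)\|w_{>d}\|_{L^2}^2\le\|\nabla w\|_{L^2}^2\le N.
$$

**Part (b):** Choose a feasible $L$ with return $\Lambda_d$. Apply Theorem 9(a) with
$$
\varepsilon=\min\Big\{1,\ \frac{\Lambda_d}{2\sqrt{dN}\,\|m\|_{L^2}}\Big\}.
$$
The resulting map earns at least $\Lambda_d-\varepsilon\sqrt{dN}\|m\|_{L^2}\ge\Lambda_d/2$. Dividing it by its Lipschitz bound makes it nonexpansive.

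**Part (c):** Here $m_{>d}=0$, and $\|m\|_{L^2}\le\Lambda_d$ by (4). If $\Lambda_d=0$, then $V=0$. Otherwise apply (a) and (b). ∎

The loss in (b) is dimension-free when $\Lambda_d$ is comparable to $\sqrt N\|m\|_{L^2}$. This gives an exact criterion that needs no polynomial assumption.

**Corollary 11.** Consider a sequence of markets with standard Gaussian signals, any numbers of assets and signals, and $\|m\|_{L^2}^2\le N$. Then
$$
\liminf V/N>0\quad\Longleftrightarrow\quad\liminf\Lambda_d/N>0\ \text{ for some fixed }d.
$$

*Proof.* If $\Lambda_d\ge cN$, the logarithm in Theorem 10(b) is at most $\log(e+1/c)$. Conversely, suppose $V\ge cN$, and choose $d$ with $(d+1)^{-1/2}\le c/2$. Theorem 10(a) then gives $\Lambda_d\ge cN/(2C_d)$. ∎

## 4 Estimation and Execution

### 4.1 Estimated Prediction Tensors

Let
$$
\hat\Pi_k=\frac1T\sum_{t=1}^TR_{t+1}\otimes h_k(S_t),
$$
and let $\hat L$ solve (NTPSS). Write $r(L)=\sum_k\langle L_k,\Pi_k\rangle$ for the out-of-sample return of $P_L$. The usual argument for penalized estimators gives the following bounds.

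**Proposition 12.** (a) If $\eta_k\ge\|\hat\Pi_k-\Pi_k\|_\square$ for all $k$, then every feasible $L$ satisfies
$$
r(\hat L)\ge r(L)-2\sum_k\eta_k\|L_k\|_{\rm lat}.
$$

(b) Suppose that the observations are independent copies of $(S,R)$, that $\mathbb ER_i^4\le1$ for all $i$, and that all $\eta_k=0$. Then
$$
\mathbb E\,r(\hat L)\ge\Lambda_d-C_dN\sqrt{n^d/T}.
$$

*Proof.* In (a), duality shows that the objective of (NTPSS) at any feasible $L$ lies between $r(L)-2\sum_k\eta_k\|L_k\|_{\rm lat}$ and $r(L)$. Compare its values at $\hat L$ and $L$.

In (b), optimality and (4) give
$$
\Lambda_d-r(\hat L)\le2\sqrt N\sum_k\|\hat\Pi_k-\Pi_k\|_F.
$$
Each of the $Nn^k$ entries of $\hat\Pi_k$ is unbiased. By Cauchy–Schwarz, its variance is at most $C_d/T$. ∎

If some matricization of a feasible $L_k$ has rank $s$, then $\|L_k\|_{\rm lat}\le s$. So the loss in (a) depends on the spectral sparsity of the comparator.

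### 4.2 An Explicit Trading Rule

The map in Theorem 9 need not be computed in order to trade. Fix a feasible $L$ and a scale $K>0$. Start from $x_1=P_L(S_1)/K$. On each later date, let $x_t$ be the point closest to $P_L(S_t)/K$ subject to
$$
|x_t-x_{t-1}|\le|S_t-S_{t-1}|.\tag{14}
$$

**Proposition 13.** Suppose that each pair $(S_t,R_{t+1})$, $1\le t\le H$, has the law of $(S,R)$, with arbitrary dependence across dates. Let $\varepsilon\in(0,1]$. There is $C_d$ such that the rule with $K=C_d\log^{d/2}(eNH/\varepsilon)$ satisfies
$$
\mathbb E\langle x_t,R_{t+1}\rangle\ge\frac{r(L)-\varepsilon\|R\|_{L^2}}K\qquad(1\le t\le H).
$$

*Proof.* Theorem 9(a) gives a $K$-Lipschitz map $w$ with $\|w-P_L\|_{L^2}\le\varepsilon/(2H)$. Put $u_t=|Kx_t-P_L(S_t)|$, so that $u_1=0$. For $t\ge2$,
$$
\begin{aligned}
u_t&=\big(|P_L(S_t)-Kx_{t-1}|-K|S_t-S_{t-1}|\big)_+\\
&\le u_{t-1}+|(P_L-w)(S_t)|+|(P_L-w)(S_{t-1})|.
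\end{aligned}
$$
Hence $\|u_t\|_{L^2}\le\varepsilon$, and Cauchy–Schwarz completes the proof. ∎

The turnover limit (14) holds on every path. If $m$ has degree at most $d$ and $r(L)=\Lambda_d$, Theorem 10 shows that this rule earns a polylogarithmic fraction of $V$, up to the stated error.

## 5 Conclusion

For Gaussian signals and polynomial expected returns, the value of nonlinear trading is a spectral quantity up to a polylogarithmic factor. Prediction tensors replace the prediction matrix, and the latent nuclear norm over all matricizations replaces the nuclear norm. The sparse-spectrum model extends to this setting as a convex program.

Several limitations remain. The proofs use Gaussian rotation invariance, and the constants $C_d$ grow quickly with $d$. We do not know whether the logarithm in Theorems 9(b) and 10(c) can be removed. The efficient rule of Section 4.2 uses the previous position, whereas the memoryless map of Theorem 9 is not claimed to be efficiently computable. We report no experiments.

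## References

- L. Ambrosio, E. Bruè and D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018.
- D. Avramov and X. He. Stochastic discount factors with cross-asset spillovers. arXiv:2602.20856, 2026.
- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 1992.
- A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2024.
- F. Benaych-Georges, J.-P. Bouchaud and M. Potters. Optimal cleaning for singular values of cross-covariance matrices. *Annals of Applied Probability*, 2023.
- K. J. Ciosmak. Optimal transport of vector measures. *Calculus of Variations and Partial Differential Equations*, 2021.
- U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 2007.
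- U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*, 1993.
- B. Kelly, S. Malamud and L. H. Pedersen. Principal portfolios. *Journal of Finance*, 2023.
- M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.
- Z.-R. Lai and H. Yang. Linear trading position with sparse spectrum. arXiv:2508.18596, 2025.
- F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 1991.
- G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.
- M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 1914.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- R. Tomioka and T. Suzuki. Convex tensor decomposition via structured Schatten norm regularization. *NeurIPS*, 2013.

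## A Supplementary Material

### A.1 Proof of Proposition 2

For $k=1$, we have $\hat w_1=\mathbb E\nabla w$, which has spectral norm at most one. For $k\ge2$, Gaussian integration by parts and (2) give
$$
\hat w_k=k^{-1/2}\,\mathbb E[\nabla w(S)\otimes h_{k-1}(S)]
=k^{-1/2}c_{k-1}\,\mathbb E[\nabla w(S)\otimes g_1\otimes\dots\otimes g_{k-1}].
$$
Fix a matricization. It has at least one signal index on the column side. By symmetry of $\hat w_k$, we may take that index to be the derivative index.

Let $u$ and $v$ be unit test tensors for the rows and columns. Contract the signal indices of $u$ with the corresponding $g_i$ to obtain $u[g]\in\mathbb R^N$. Contract all indices of $v$ except the derivative index to obtain $v[g]\in\mathbb R^n$. Both random vectors have $L^2$ norm one. Since $\|\nabla w\|_2\le1$ almost everywhere,
$$
u^\top(\hat w_k)^Iv=k^{-1/2}c_{k-1}\,\mathbb E\big\langle u[g],\nabla w(S)\,v[g]\big\rangle\le k^{-1/2}c_{k-1}.\qquad∎
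$$

### A.2 Proof of Lemma 7

Write $\|A\|_{S_{2q}}^{2q}=\sum_i\sigma_i(A)^{2q}$. The noncommutative Khintchine inequality [Pisier, 2003, §9.8] states that, for fixed matrices $A_i$ and independent standard normal variables $\zeta_i$,
$$
\mathbb E\Big\|\sum_i\zeta_iA_i\Big\|_{S_{2q}}^{2q}\le(Cq)^q\Big(\|A_{\rm row}\|_{S_{2q}}^{2q}+\|A_{\rm col}\|_{S_{2q}}^{2q}\Big).
$$
Here $A_{\rm row}$ and $A_{\rm col}$ are the horizontal and vertical stacks of the $A_i$.

Let $\Gamma_k$ be the $N\times n$ matrix obtained by contracting $k-1$ signal indices of $L_k$ with $g_1,\dots,g_{k-1}$. Apply the inequality to one $g_i$ at a time. Each application moves one index to the rows or to the columns. Therefore
$$
\mathbb E\|\Gamma_k\|_{S_{2q}}^{2q}\le(Cq)^{q(k-1)}\sum_{I\subseteq\{1,\dots,k-1\}}\|L_k^I\|_{S_{2q}}^{2q}\le(Cq)^{q(k-1)}2^{k-1}\|L_k\|_F^2 .
$$
The last step uses $\|L_k^I\|_2\le1$.

By (2), $\nabla(L_k\cdot h_k)(S)=\sqrt k\,c_{k-1}\mathbb E[\Gamma_k\mid S]$, with $c_0=1$. Jensen's and Minkowski's inequalities then give
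$$
\mathbb E\|\nabla P_L\|_{S_{2q}}^{2q}\le(\lambda/2)^{2q}\|L\|_F^2
$$
for $\lambda=C_dq^{(d-1)/2}$ with $C_d$ large enough. Finally, $(\sigma-\lambda)_+^2\le\lambda^{2-2q}\sigma^{2q}$, so
$$
e_\lambda(\nabla P_L)^2\le\lambda^24^{-q}\|L\|_F^2.\qquad∎
$$

### A.3 Proof of Lemma 8

Partition $\mathbb R^n$ into finitely many boxes, possibly unbounded, with Gaussian masses $\mu_a>0$. Let $z_a$ and $f_a$ be the conditional means of $Z$ and $F(Z)$ on box $a$. The points $z_a$ are distinct. Let $a(Z)$ be the box containing $Z$, and put
$$
v=\|Z-z_{a(Z)}\|_{L^2},\qquad u=\|F(Z)-f_{a(Z)}\|_{L^2}.
$$
Refining the partition makes $u$ and $v$ arbitrarily small.

Consider the finite convex program
$$
\min_{(w_a)}\ \sum_a\mu_a|w_a-f_a|^2\quad\text{subject to}\quad|w_a-w_b|^2\le K^2|z_a-z_b|^2\quad(a<b).\tag{15}
$$
The point $w=0$ is strictly feasible. So strong duality holds, with multipliers $\kappa_{ab}=\kappa_{ba}\ge0$. Define
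$$
(\mathsf Lg)_a=\mu_a^{-1}\sum_b\kappa_{ab}(g_a-g_b),\qquad
\mathsf K=(\mathrm{Id}+\mathsf L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathsf L}\,dt .
$$
The operator $-\mathsf L$ generates a Markov chain that is reversible for $\mu$. Hence $\mathsf K$ is a reversible stochastic matrix. With inner products weighted by $\mu$, the Lagrangian of (15) is
$$
\langle w-f,w-f\rangle+\langle w,\mathsf Lw\rangle-K^2\langle z,\mathsf Lz\rangle .
$$
It is minimized at $w=\mathsf Kf$. The value of (15) is therefore
$$
\langle f,(\mathrm{Id}-\mathsf K)f\rangle-K^2\langle z,\mathsf Lz\rangle .\tag{16}
$$

Draw $(a,b)$ with probabilities $\mu_a\mathsf K_{ab}$. Given this pair, draw $Z$ and $Z'$ independently from the Gaussian law conditioned on boxes $a$ and $b$. Both vectors are standard Gaussian, and
$$
\mathbb E|F(Z)-F(Z')|^2\ge2\langle f,(\mathrm{Id}-\mathsf K)f\rangle,
$$
$$
\mathbb E|Z-Z'|^2=2\langle z,(\mathrm{Id}-\mathsf K)z\rangle+2v^2 .
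$$
Since $\mathrm{Id}-\mathsf K\preceq\mathsf L$, the hypothesis bounds (16) by $B^2/2+K^2v^2$.

By the theorem of Kirszbraun [1934], a $K$-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Apply it to $z_a\mapsto w_a$, where $(w_a)$ solves (15). The extension satisfies
$$
\|w-F\|_{L^2}\le Kv+\sqrt{B^2/2+K^2v^2}+u .
$$
For a sufficiently fine partition, this is at most $B$. ∎

### A.4 The Surrogate Models in Example (3)

Only $\Pi_3$ is nonzero. The coordinates of $m$ are orthonormal, so the asset-by-feature matrix $\Pi_3^\varnothing$ has $N$ singular values equal to one. Linear PPs on the Hermite features therefore report the value $N$.

Direct differentiation gives $\mathbb E[\nabla m^\top\nabla m]=\mathrm{Id}$. So each matricization of $\Pi_3$ that isolates one signal index has spectral norm $1/\sqrt3$. Thus $L_3=\Pi_3$ satisfies every single-index constraint and attains $\langle L_3,\Pi_3\rangle=N$.

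However, $\Pi_3=\nabla^3m/\sqrt6$ is a sum of six permuted copies of $\mathrm{Id}_N\otimes\mathrm{Id}_N/\sqrt{6N}$. Each copy has a rank-one matricization, obtained by grouping the asset index with the $x$ index. That matricization has nuclear norm $\sqrt{N/6}$. Hence $\Lambda_3\le\sqrt{6N}$, and Theorem 10(a) gives $V\le C\sqrt N$. ∎
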